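# On the Gain from Sharing Observations Among Independent Statistical Decisions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Independent Bayesian decision problems with finite alphabets and losses in $[0,\rho_M]$ are judged by the probability that their average loss exceeds a level $L$. It is proven that whatever probability $n$ decisions attain at level $L$ by sharing all observations, they attain at level $2L+18\rho_M/n$ without sharing any. If the problems are identical and each observation is used by at most a fraction $\alpha$ of the decisions, the factor 2 improves to $1+\alpha$, with a remainder that vanishes as $n$ grows. This factor is best possible whenever $1/\alpha$ is an integer. Bounds in terms of mutual information follow for every $n$.**

*Index Terms*—**Statistical decision theory, compound decision function, excess-loss probability, mutual information, distortion-rate function.**

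## I. Introduction and Motivation

Kanaya and Nakagawa [1] judge $n$ independent repetitions of a Bayesian decision problem by the probability that the actual average loss exceeds a level $L$. They relate this probability to the mutual information between parameter and observation. Two classes of procedures occur in their work. The direct theorem uses a simple rule, in which each decision looks at its own observation only. The converse covers compound rules, in which each decision looks at all $n$ observations. We ask how far apart these classes can be.

One might expect no difference. The prior is known, and the other observations carry no information about the parameter at hand. For expected loss there is indeed no difference, in contrast with Robbins's compound problem [2], where the other observations serve to learn a prior. But the probability of excess loss is not additive. The other observations indicate how much of the allowance $nL$ will be spent elsewhere, and hence which risks are worth taking. The related fact that separate choices among independent lotteries can be jointly inferior is known in economics [3].

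The closest work in information theory is asymptotic and concerns a fixed source. Weissman and Merhav [4] and Weissman [5] study excess-distortion exponents for noisy memoryless sources. Merhav and Kontoyiannis [6] show that fixed-rate zero-delay codes with finite memory have no better exponent than time-shared scalar quantizers. Theorem 5 of [1] is printed as one exponent common to all compound rules, but its proof gives only a lower bound on the probability, and we do not use it.

The separate rules that we mainly use minimize an exponential moment of the loss, which is a familiar substitute for a tail criterion [7], [8]. Kleinberg, Rabani, and Tardos [9] gave approximate converses to such moment bounds for sums of independent variables. The losses of a compound rule, however, are dependent. To our knowledge, no bound on the advantage of compound rules has been given that is uniform over decision problems.

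We prove that, for bounded nonnegative losses, sharing can at most halve the loss level guaranteed with a given probability, apart from an additive $O(\rho_M/n)$. This holds for every $n$ and every probability. The problems need not be identical, and the constants do not depend on the sizes of the finite alphabets. For identical problems we then show that if no observation reaches more than $n/k$ decisions, the factor is asymptotically at most $1+1/k$. A converse theorem shows that this factor is best possible for every integer $k\ge1$, already for tests between two hypotheses. Finally, we bound the reliability that a given amount of mutual information can provide at any finite $n$.

## II. Definition of the Comparison Function and Its Properties

Let $(S_i,X_i)$, $1\le i\le n$, be independent pairs of a parameter and an observation, with known distributions on finite sets. Observation letters of probability zero are deleted, and $p(\boldsymbol x)$ denotes the distribution of $\boldsymbol X=(X_1,\dots,X_n)$. Problem $i$ has a finite action set and a loss $\rho_i(\theta,a)\in[0,\rho_M]$, where $\rho_M>0$. Let $r$ be the average of the $n$ Bayes risks. The problems are *identical* if they have a common prior $P$, observation matrix $W$, and loss $\rho$. Logarithms are natural.

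A *compound rule* $\Psi$ takes the action $\Psi_i(\boldsymbol x)$ in problem $i$. Its total loss and its excess-loss probability are

$$T_\Psi=\sum_{i=1}^n\rho_i(S_i,\Psi_i(\boldsymbol X)),\qquad \varepsilon(\Psi,L)=\Pr[T_\Psi>nL].$$

We call the rule

- *separable* if $\Psi_i(\boldsymbol x)=\phi_i(x_i)$, and *simple* if moreover all $\phi_i$ coincide;
- *$\alpha$-shared*, where $0<\alpha\le1$, if for each $j$ there is a set $N_j$ of at most $\alpha n$ indices such that $\Psi_i$ does not depend on $x_j$ for $i\notin N_j$.

Every compound rule is 1-shared. By scaling, we may take $\rho_M=1$. We do so in the rest of this section, in Lemma 3, and in the proofs of Theorems 2, 3, and 5a).

For $s>0$ put

$$c_i(x,s)=\frac1s\min_a\log E\big[e^{s\rho_i(S_i,a)}\mid X_i=x\big],$$

and let $c_i(x,0)=\min_aE[\rho_i(S_i,a)\mid X_i=x]$. These functions lie in $[0,1]$ and are continuous in $s\ge0$. Let $\Phi^s$ be a separable rule that takes a minimizing action, chosen to be simple when the problems are identical. Thus $\Phi^0$ is a Bayes rule. Define

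$$Y_s(\boldsymbol x)=\sum_ic_i(x_i,s),\qquad \Lambda(s)=\log Ee^{sY_s(\boldsymbol X)},$$

$$Q_s(\boldsymbol x)=p(\boldsymbol x)e^{sY_s(\boldsymbol x)-\Lambda(s)},\qquad \mu(s)=E_{Q_s}Y_s. \tag{1}$$

Here $Q_s$ is a product distribution, $\mu$ is continuous, and $\mu(0)=nr$. The *comparison function* is

$$B(M)=\inf_{s>0}e^{\Lambda(s)-sM}.$$

*Lemma 1:* For $s>0$,

$$\Lambda(s)=\min_\Psi\log Ee^{sT_\Psi}\le s\mu(s), \tag{2}$$

and $\Phi^s$ attains the minimum. For every $M$ there is an $s>0$ with $\Pr[T_{\Phi^s}>M]\le B(M)$.

*Proof:* Given $\boldsymbol X=\boldsymbol x$, the actions are constants and the parameters are independent. Hence

$$E[e^{sT_\Psi}\mid\boldsymbol X=\boldsymbol x]\ge e^{sY_s(\boldsymbol x)}, \tag{3}$$

with equality for $\Phi^s$. Together with $s\mu(s)-\Lambda(s)=D(Q_s\|p)\ge0$, this proves (2). Markov's inequality gives $\Pr[T_{\Phi^s}>M]\le e^{\Lambda(s)-sM}$. There are only finitely many rules, so the left side attains its infimum over $s$. ∎

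Next we collect some facts about a sum $Z$ of at most $n$ independent variables with values in $[0,1]$. Let $K(u)=\log Ee^{uZ}$. The *$u$-tilt* is the distribution obtained by reweighting with $e^{uZ-K(u)}$. Under it the summands remain independent, and $Z$ has mean $K'(u)$ and variance

$$K''(u)\le\min\{K'(u),n/4\}. \tag{4}$$

We use the Berry–Esseen inequality in the following form [10]. For a sum of independent variables with total variance $\sigma^2$, the standardized distribution function differs from the standard normal one, $\mathcal N$, by at most $0.56\,\sigma^{-3}$ times the sum of the third absolute central moments. For $Z$ this error is at most $0.56/\sigma$.

*Lemma 2:* Let $y\ge1$ and $s>0$.

a) $\Pr[Z>EZ-3]\ge1/2$.

b) If $u\ge0$ and $K'(u)=y$, then $\Pr[Z>y-3]\ge e^{K(u)-u(y+3)}/(2\sqrt y)$.

c) If $K(s)\ge sy$, then $\Pr[Z>y-3]\ge e^{y(1-e^{-s})-s(y+3)}/(2\sqrt y)$.

d) $K(s+\log2)\le K(s)+K(s)/(1-e^{-s})$.

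*Proof:* Let $\sigma^2$ be the variance of $Z$. If $\sigma\le2$, Chebyshev's inequality gives $\Pr[|Z-EZ|<3]\ge5/9$. If $\sigma>2$, concavity of $\mathcal N$ on $[0,\infty)$ gives

$$\sigma\big(\mathcal N(3/\sigma)-\tfrac12\big)\ge2\big(\mathcal N(3/2)-\tfrac12\big)>0.86.$$

The Berry–Esseen inequality then yields $\Pr[Z>EZ-3]\ge1/2$ and $\Pr[|Z-EZ|<3]\ge0.6/\sigma$. This proves a).

In b), the variance under the $u$-tilt is at most $y$. The same estimates therefore give the event $|Z-y|<3$ tilted probability at least $1/(2\sqrt y)$. Removing the tilt on this event proves b).

By (4), $e^{-u}K'(u)$ is nonincreasing. Integration gives, for $u\ge0$,

$$K(u)\ge(1-e^{-u})K'(u),\qquad K(u+\log2)\le K(u)+K'(u). \tag{5}$$

These inequalities imply d).

If $K'(0)\ge y$, then c) follows from a). Otherwise, since $K'(s)\ge K(s)/s\ge y$, there is a $u\in(0,s]$ with $K'(u)=y$. Now b) and (5) give the bound in c) with $u$ in place of $s$. That bound decreases in $u$, so c) follows. ∎

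The main property of $B$ is that, at about twice the threshold, it bounds from below the excess-loss probability of every compound rule. The factor 2 arises because two deviations are paid for in succession. First the observations are made unfavorable. Then, with the actions fixed, the parameters are made unfavorable.

*Theorem 1:* Let $\ell\ge0$ and let $\Psi$ be any compound rule. If $nr<\ell+6$, then

$$\Pr[T_\Psi>\ell]\ge B(2\ell+18).$$

If $nr\ge\ell+6$, then $\Pr[T_\Psi>\ell]\ge1/4$.

*Proof:* Put $y=\ell+3$, $m=\ell+6$, and $M=2m+6=2\ell+18$.

Suppose $nr\ge m$. By Lemma 2a), $Y_0(\boldsymbol X)>y$ with probability at least $1/2$. For such observations the conditional mean of $T_\Psi$ exceeds $y$. Applying Lemma 2a) conditionally gives the bound $1/4$.

Now suppose $\mu(0)=nr<m$. If $\mu(s)<m$ for all $s$, then $B(M)=0$ by (2). Otherwise choose $s>0$ with $\mu(s)=m$, and write $g=1-e^{-s}$. Lemma 2b), applied to $Z=Y_s(\boldsymbol X)$ with $u=s$, gives

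$$\Pr[Y_s(\boldsymbol X)>y]\ge\frac{e^{\Lambda(s)-s(m+3)}}{2\sqrt m}.$$

Whenever $Y_s(\boldsymbol x)>y$, (3) and Lemma 2c) give

$$\Pr[T_\Psi>\ell\mid\boldsymbol X=\boldsymbol x]\ge\frac{e^{yg-sm}}{2\sqrt y}.$$

Multiplying, and using $3s+yg\ge mg$, we obtain

$$\Pr[T_\Psi>\ell]\ge\frac{e^{mg}}{4m}\,e^{\Lambda(s)-sM}. \tag{6}$$

If $s\ge1$, then $mg\ge0.63m\ge\log(4m)$ because $m\ge6$, and the assertion follows.

If $s<1$, then $s=-\log(1-g)\le g+g^2$. Indeed, $(-\log(1-g)-g)/g^2$ increases in $g$ and is below 1 at $g=1-1/e$. Apply Lemma 2d) to $T_{\Phi^s}$ and use (2) to get

$$\Lambda(s+\log2)\le\Lambda(s)+ms/g\le\Lambda(s)+m(1+g).$$

Therefore

$$\log B(M)\le\Lambda(s)-sM+mg-\big[(2m+6)\log2-m\big].$$

The bracket is at least $0.38m+4\ge\log(4m)$. Comparison with (6) completes the proof. ∎

## III. Main Theorems

Theorem 1 will settle the comparison for levels above the Bayes risk. For lower levels we need one more lemma.

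*Lemma 3:* Let $\ell\ge0$, $\beta>0$, and $nr\ge\ell+\beta$. Put $\nu=\ell+\beta+1$, and let $w\ge\max\{4\nu/\beta,\,2\sqrt\nu\}$. For every compound rule $\Psi$ there is a separable rule $\Phi$ such that

$$\Pr[T_\Phi\le\nu+w]\ge\Pr[T_\Psi\le\ell].$$

*Proof:* We may assume $q=\Pr[T_\Psi\le\ell]>0$. For $u\ge0$ let $G(u)$ be the maximum of $\log Ee^{-uT_\Phi}$ over separable rules. Conditioning on $\boldsymbol X$, as in Lemma 1, shows that this is also the maximum over compound rules. Hence

$$q\le e^{G(u)+u\ell},\qquad u\ge0. \tag{7}$$

We also have

$$-nru\le G(u)\le-nr(1-e^{-u}). \tag{8}$$

The left inequality is Jensen's inequality for the Bayes rule. The right one follows from $e^{-uz}\le1-(1-e^{-u})z$ for $z\in[0,1]$ and $ET_\Phi\ge nr$.

We first find $u\ge0$ and a separable $\Phi$ attaining $G(u)$ such that the mean $\tau$ of $T_\Phi$ under the $(-u)$-tilt lies in $[\ell+\beta,\nu]$. If $nr=\ell+\beta$, take $u=0$ and the Bayes rule.

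Otherwise, $G(u)+u(\ell+\beta)$ vanishes at zero, is negative for small $u>0$ by (8), and tends to infinity by (7). It has a minimum at some $u>0$. Since $G$ is a maximum of finitely many smooth functions, each of its one-sided derivatives at $u$ is minus the tilted mean of a maximizing rule. Thus one maximizer has tilted mean at most $\ell+\beta$, and one has tilted mean at least $\ell+\beta$.

Pass from the first to the second by replacing one component at a time. A separable rule is a maximizer exactly when each component is, so all intermediate rules are maximizers. Each step changes the tilted mean by at most 1. One of these rules is therefore as required.

Write $T=T_\Phi$, let $\tilde E$ denote expectation under the tilt, and put $\delta=\nu/w^2$. Then $\delta\le1/4$ and $16\delta\le\beta^2/\nu$. The tilted variance of $T$ is at most $\nu$. So the event $A=\{T\le\tau+w\}$ has tilted probability at least $1-\delta$, and

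$$\tilde E[(T-\tau)1_A]=-\tilde E[(T-\tau)1_{A^c}]\ge-\nu/w\ge-\beta/4.$$

It follows that $\tilde E[(T-\ell)1_A]\ge\beta/2$. Using $e^z\ge1+z$, we get

$$\Pr[A]=e^{G(u)+u\ell}\,\tilde E[e^{u(T-\ell)}1_A]\ge e^{G(u)+u\ell}(1-\delta+u\beta/2). \tag{9}$$

If $u\beta\ge2\delta$, then (7) and (9) prove the lemma.

Otherwise put $v=\beta/\nu<1$, so that $u<v/8$. By (8),

$$G(u)-G(v)\ge nr\,(v-v^2/2-u)\ge(\ell+\beta)(v-u)-\nu v^2/2.$$

Consequently,

$$G(u)+u\ell-G(v)-v\ell\ge\beta v/2-\beta u\ge6\delta.$$

Now (9), together with (7) at $v$, gives $\Pr[A]\ge(1-\delta)e^{6\delta}q\ge q$. ∎

We can now compare separable rules with arbitrary ones.

*Theorem 2 (Separate Decision Theorem):* Consider $n$ independent finite problems, not necessarily identical, with losses in $[0,\rho_M]$. For every $L\ge0$ and every compound rule $\Psi$ there is a separable rule $\Phi$ such that

$$\varepsilon\Big(\Phi,\;2L+\frac{18\rho_M}{n}\Big)\le\varepsilon(\Psi,L).$$

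If $L\ge r$, one may take $\Phi=\Phi^s$ for some $s>0$. This rule is simple when the problems are identical.

*Proof:* Put $\ell=nL$. If $nr<\ell+6$, combine Theorem 1 with Lemma 1. Otherwise apply Lemma 3 with $\beta=6$ and $w=\nu=\ell+7$. ∎

The next theorem shows that a substantial gain requires some observation to reach a substantial fraction of the decisions. The idea is to move between two observation sequences one coordinate at a time, a device familiar from impossibility proofs for consensus [11]. At the critical step only $\alpha n$ decisions can react, and the double payment of Theorem 1 is needed only for them.

*Theorem 3 (Limited Sharing Theorem):* Consider $n$ independent identical finite problems with losses in $[0,\rho_M]$. For every $L\ge0$ and every $\alpha$-shared rule $\Psi$ there is a separable rule $\Phi$ such that

$$\varepsilon\Big(\Phi,\;(1+\alpha)L+8\rho_M\sqrt{\frac{\log(16n)}n}\Big)\le\varepsilon(\Psi,L).$$

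If $L\ge r$, the rule $\Phi$ may be taken simple.

*Proof:* Put

$$\ell=nL,\quad \Delta=\sqrt{n\log(16n)},\quad M=(1+\alpha)\ell+8\Delta,\quad \eta=(16n)^{-2}.$$

Note that $\Delta^2\ge n+1$. If $nr\ge\ell+\Delta$, apply Lemma 3 with $\beta=\Delta$ and $w=4\Delta$. This is permitted because $\nu\le n+1$, and it suffices because $\nu+w\le M$. Assume henceforth that $nr<\ell+\Delta$.

By Hoeffding's inequality [12], a sum of at most $n$ independent variables in $[0,1]$ deviates from its mean by $z$ or more in a specified direction with probability at most $e^{-2z^2/n}$. For $z=\Delta$ this bound equals $\eta$.

Define

$$K_i(\boldsymbol x,s)=\log E\big[e^{s\rho(S_i,\Psi_i(\boldsymbol x))}\mid X_i=x_i\big],\qquad h_i=\frac{\partial K_i}{\partial s},\qquad h=\sum_ih_i.$$

Then $0\le h_i\le1$ and $K_i\ge sc_i$. By convexity, $h(\boldsymbol x,s)\ge Y_s(\boldsymbol x)$. Put $t=\ell+\Delta$ and $s_0=\Delta/n$, and let

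$$\mathcal S_-=\{s\ge s_0:Q_s[h(\cdot,s)\le t]\ge\tfrac12\},\qquad \mathcal S_+=\{s\ge s_0:Q_s[h(\cdot,s)\ge t]\ge\tfrac12\}.$$

These sets cover $[s_0,\infty)$. They are closed, because the alphabets are finite and $h$ and $Q_s$ are continuous in $s$. Since $h\ge Y_s$, Hoeffding's inequality under $Q_s$ gives

$$\mu(s)\le t+\Delta,\qquad s\in\mathcal S_-. \tag{10}$$

*Case 1: $\mathcal S_+$ is empty.* Then (2) and (10) give $B(M)=0$, and Lemma 1 applies.

*Case 2: $\mathcal S_-$ is empty.* The set $\mathcal F=\{\boldsymbol x:h(\boldsymbol x,s_0)\ge t\}$ has $Q_{s_0}(\mathcal F)\ge1/2$. Let $K$ be the logarithmic moment generating function of $Y_{s_0}(\boldsymbol X)$. By (4),

$$\sum_{\boldsymbol x}\frac{Q_{s_0}(\boldsymbol x)^2}{p(\boldsymbol x)}=e^{K(2s_0)-2K(s_0)}\le e^{ns_0^2/4}=(16n)^{1/4}.$$

The Cauchy–Schwarz inequality gives $p(\mathcal F)\ge\frac14(16n)^{-1/4}$. For $\boldsymbol x\in\mathcal F$, again by (4), the conditional mean of $T_\Psi$ is

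$$h(\boldsymbol x,0)\ge t-ns_0/4=\ell+3\Delta/4.$$

Hence $T_\Psi>\ell$ with conditional probability at least $1/2$, and $\varepsilon(\Psi,L)\ge\frac18(16n)^{-1/4}\ge\eta$. The simple Bayes rule has total loss above $\ell+2\Delta$ with probability at most $\eta$, so it serves as $\Phi$.

*Case 3: neither set is empty.* By connectedness there is an $s\in\mathcal S_-\cap\mathcal S_+$, which we fix. Draw $\boldsymbol U,\boldsymbol V$ independently from $Q_s$, and let

$$\boldsymbol Z^j=(V_1,\dots,V_j,U_{j+1},\dots,U_n),\qquad 0\le j\le n.$$

Each $\boldsymbol Z^j$ has distribution $Q_s$. With probability at least $1/4$ we have $h(\boldsymbol Z^0,s)\le t\le h(\boldsymbol Z^n,s)$. So for some fixed $j\ge1$,

$$\Pr\big[h(\boldsymbol Z^{j-1},s)\le t\le h(\boldsymbol Z^j,s)\big]\ge\frac1{4n}.$$

Put $J=N_j\cup\{j\}$. For $i\notin J$, $h_i$ has the same value at $\boldsymbol Z^{j-1}$ and $\boldsymbol Z^j$. Because the problems are identical, the $Q_s$-mean of $\sum_{i\in J}c_i(x_i,s)$ is $|J|\mu(s)/n$. By (10), this is at most $\alpha(t+\Delta)+1$. Therefore the set $\mathcal G$ of sequences satisfying

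$$\sum_{i\notin J}h_i(\boldsymbol x,s)\le t\le h(\boldsymbol x,s),\qquad \sum_{i\in J}c_i(x_i,s)\le\alpha(t+\Delta)+1+\Delta \tag{11}$$

has $Q_s(\mathcal G)\ge1/(4n)-\eta\ge1/(8n)$.

Fix $\boldsymbol x\in\mathcal G$. Adding indices of $J$ to its complement one at a time, we obtain a set $I\supset J^c$ with

$$t\le\sum_{i\in I}h_i(\boldsymbol x,s)\le t+1.$$

Let $T_I\le T_\Psi$ be the total loss in the problems of $I$. Conditionally on $\boldsymbol X=\boldsymbol x$, the $s$-tilt of $T_I$ gives the event $\ell<T_I<t+1+\Delta$ probability at least $1-2\eta\ge1/2$. Removing the tilt yields

$$\Pr[T_\Psi>\ell\mid\boldsymbol X=\boldsymbol x]\ge\tfrac12\exp\Big\{\sum_{i\in I}K_i(\boldsymbol x,s)-s(t+1+\Delta)\Big\}.$$

Now $\sum_{i\in I}K_i\ge sY_s-s\sum_{i\in J}c_i$. By (11) and the inequality $(1+\alpha)(t+\Delta)+\Delta+2\le M-\Delta$, the conditional probability is at least $\frac12e^{sY_s(\boldsymbol x)-s(M-\Delta)}$.

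Multiply by $p(\boldsymbol x)$, use (1), and sum over $\mathcal G$. Since $s\Delta\ge s_0\Delta=\log(16n)$,

$$\varepsilon(\Psi,L)\ge\frac{e^{s\Delta}}{16n}\,e^{\Lambda(s)-sM}\ge B(M).$$

Lemma 1 completes the proof. ∎

We turn to the converse, which holds against a class much larger than the separable rules. Call a rule *sequential* if its $i$th action may depend on $X_1,\dots,X_i$ and on the true past parameters $S_1,\dots,S_{i-1}$.

*Theorem 4 (Converse Theorem):* Let $k\ge1$ be an integer and $1\le\lambda<1+1/k$. There is a problem with binary parameter, observation, and action that has the following property. For all sufficiently large multiples $n$ of $k$, some $(1/k)$-shared rule $\Psi$ for its $n$ independent repetitions satisfies

$$\varepsilon(\Psi,1/2)\le2^{-n}\,\varepsilon(\Phi,\lambda/2) \tag{12}$$

for every sequential rule $\Phi$, and the right side is positive.

*Proof:* Choose an integer $d\ge2$ with $\kappa=1+1/k-1/d>\lambda$. Then choose $z\in(0,1/2)$ with $12z^{(\kappa-\lambda)/2}\le1/3$. Let $(S,X)$ take the values $(0,0)$, $(0,1)$, $(1,1)$ with probabilities $1-z-z^d$, $z$, $z^d$, respectively. Let

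$$\rho(0,1)=1,\qquad\rho(1,0)=d=\rho_M,\qquad\rho(0,0)=\rho(1,1)=0.$$

Give the three pairs the weights $0$, $1$, $d$. A sequence of pairs with total weight $\omega$ then has probability at most $z^\omega$.

Put $\ell=n/2$ and divide the problems into $k$ equal groups. Call a group *overloaded* if more than $\ell/k$ of its observations equal 1. The rule $\Psi$ takes action 0 throughout each overloaded group, and takes action $x_i$ elsewhere. It is $(1/k)$-shared.

In a group that is not overloaded, the loss is at most $\ell/k$ and at most the weight of the group. Consider an overloaded group in which $N$ observations equal 1 and $D$ parameters equal 1. Its loss is $dD$, and its weight is

$$N+(d-1)D>\ell/k+(1-1/d)\,dD.$$

If $T_\Psi>\ell$, some group is overloaded. The total weight then exceeds $\ell/k+(1-1/d)\ell=\kappa\ell$. Hence

$$\varepsilon(\Psi,1/2)\le3^nz^{\kappa n/2}. \tag{13}$$

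On the other hand, every decision function $\psi$ for a single problem satisfies

$$\Pr[\rho(S,\psi(X))=v]\ge z^v/4\quad\text{for some }v\in[1,\rho_M]. \tag{14}$$

Indeed, take $v=1$ if $\psi(1)=1$, and $v=d$ otherwise.

We claim that for $-\rho_M\le t<m$, and given any past, the loss of a sequential rule in the next $m$ problems exceeds $t$ with probability at least $4^{-m}z^{t+\rho_M}$. This is trivial for $t<0$, which includes the case $m=0$. For $t\ge0$, apply (14) to the next decision, and then use induction with $m-1$ and $t-v$. Taking $m=n$ and $t=\lambda n/2<n$ gives

$$\varepsilon(\Phi,\lambda/2)\ge4^{-n}z^{\lambda n/2+\rho_M}. \tag{15}$$

The ratio of the bound in (13) to that in (15) is at most $3^{-n}z^{-\rho_M}$. This proves (12) for large $n$. ∎

Thus the coefficient 2 in Theorem 2, and the coefficient $1+\alpha$ in Theorem 3 for $\alpha=1/k$, cannot be reduced. This remains so even if the remainder is replaced by any problem-dependent term that tends to zero. The example is a screening test with rare alarms and much rarer true cases. When alarms are too numerous, acting on all of them would exhaust the allowance, whereas ignoring them exhausts it only after a second unlikely event.

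The example also shows that Theorem 2 needs an additive term. Take $n=d$, $z<3^{-d}$, and a single group that is declared overloaded when at least two observations equal 1. Then $\Pr[T_\Psi>1]\le3^dz^{d+1}<z^d$. Every separable rule has $\Pr[T_\Phi\ge d]\ge z^d$, since it either ignores an alarm in some problem or acts on alarms in all $d$ problems. Letting $d$ grow shows that 18 cannot be replaced by a number below 1, whatever the coefficient of $L$.

Finally, we return to the setting of [1], in which the problems are identical, $P$ and $\rho$ are given, and the observation may be designed. Let $\varepsilon_n(R,L)$ be the infimum of $\varepsilon(\Psi,L)$ over all compound rules and all matrices $W$, on any finite alphabet, with mutual information $I(P,W)\le R$. Define

$$D_s(R)=\min_{I(S;A)\le R}Ee^{s\rho(S,A)},\qquad F(R,L)=\sup_{s>0}\,[sL-\log D_s(R)].$$

Thus $D_s$ is the distortion-rate function of $P$ for the distortion measure $e^{s\rho}$.

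*Theorem 5:* a) For all $n\ge1$, $R\ge0$, and $L\ge0$,

$$\min\Big\{\tfrac14,\;e^{-nF(R,\,2L+18\rho_M/n)}\Big\}\le\varepsilon_n(R,L)\le e^{-nF(R,L)}. \tag{16}$$

b) For a suitable problem with three parameter values and four actions, the conclusion of Theorem 4 holds even if the sequential rule may replace $W$ by any matrix $W'$ with $I(P,W')\le I(P,W)$. In particular, the coefficient 2 in (16) cannot be reduced.

*Proof:* a) For the upper bound, take as $W$ a test channel attaining $D_s(R)$, and use the simple rule that acts on its output. Markov's inequality bounds the excess-loss probability by $(D_s(R)e^{-sL})^n$. Now take the infimum over $s$.

For the lower bound, let $I(P,W)\le R$. By the data processing inequality, $\Lambda(s)\ge n\log D_s(R)$. Hence $B(M)\ge e^{-nF(R,M/n)}$, and Theorem 1 applies.

b) Keep $d$ and $z$ from the proof of Theorem 4. Take the pair $(S,X)$ as the parameter and let $W$ reveal $X$, so that $I(P,W)=H(X)$. An action is a pair $(\hat x,a)\in\{0,1\}^2$. Its loss is the former $\rho(S,a)$ if $\hat x=X$, and is a number $\rho_M\ge d$, to be chosen, if $\hat x\ne X$. The former rule $\Psi$, with $\hat x_i=x_i$, still satisfies (13). It suffices to prove the analogue of (14) for every permitted $W'$ and every decision function.

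The resulting action $(\hat X,A)$ obeys $I(S,X;\hat X,A)\le H(X)$. The joint distributions with this property form a compact set. If $\Pr[\hat X\ne X]=0$, then

$$I(S,X;\hat X,A)=H(X)+I(S;A\mid X),$$

so $A$ and $S$ are independent given $X$. In that case at least one of the following holds:

$$\Pr[\hat X=X=1,\,S=0,\,A=1]\ge z/2,\qquad \Pr[\hat X=X=1,\,S=1,\,A=0]\ge z^d/2.$$

Consider the compact subset on which these two probabilities are at most $z/4$ and $z^d/4$, respectively. On it $\Pr[\hat X\ne X]$ does not vanish, so it is at least some $\gamma>0$ that does not depend on $\rho_M$. Choose $\rho_M\ge d$ with $z^{\rho_M}\le\gamma$. Then (14) always holds with one of the values $v=1,d,\rho_M$. Hence (15) and (12) hold uniformly in $W'$.

For the last assertion take $k=1$ and $R=H(X)$. The upper bound in (16) was obtained from simple rules, so $e^{-nF(R,\lambda/2)}$ is at least the right side of (15). By (13), for large $n$,

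$$\varepsilon_n(R,1/2)<\min\{\tfrac14,\,e^{-nF(R,\lambda/2)}\}.$$

Since $F$ is nondecreasing in $L$ and $\lambda<2$ is arbitrary, no smaller coefficient is valid in (16). ∎

## IV. Conclusion

Observations that say nothing about a parameter can still improve the decision about it when the criterion is the probability of excess total loss. For independent finite problems with bounded nonnegative losses, we have shown that the improvement in the guaranteed loss level is at most a factor of 2, up to an additive term of order $\rho_M/n$. For identical problems in which each observation reaches at most $n/k$ decisions, with $k$ an integer, the worst-case asymptotic factor is exactly $1+1/k$. Redesigning the observation with the same mutual information does not reduce these factors. The separable rules constructed here depend on the level $L$. We have not determined the best additive constant in Theorem 2, which lies between 1 and 18, or the best factor in Theorem 3 when $1/\alpha$ is not an integer.
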